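\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\xmax}{x_{\mathsf{max}}}
\newcommand{\xmin}{x_{\mathsf{min}}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Bpub}{\mathsf{B}_{\mathsf{pub}}}
\newcommand{\Bsec}{\mathsf{B}_{\mathsf{sec}}}

\title{Secret Bribes and the Budget that Forces a Blockchain Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large a bribing budget must be before \emph{every} equilibrium of
a Proof-of-Stake ledger leads to a safety attack. We use the guided bribing
game of Karakostas, Kiayias, and Zacharias, with each party choosing between
the protocol and a fixed infraction. For a security threshold $\alpha$, they
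showed that a safe equilibrium exists if the budget is at most an $\alpha$
fraction of i) the value that stake and rewards lose in an attack or, under
slashing, ii) the deposits.
For \emph{public} offers, we show that the exact threshold is the sum of these
two bounds, with $\alpha$ rounded up to the power of a coalition.
For \emph{secret}, randomized offers, the first bound almost vanishes when
power is dispersed. Assuming that no party reaches $\alpha$ alone and that
unbribed parties stay honest, we build schemes with a unique equilibrium, in
which the attack succeeds with probability arbitrarily close to $1$. Their
budget exceeds the deposit bound only by a term proportional to the Herfindahl
index of the power distribution. Without slashing, we find the exact secret
threshold for every such distribution. For $n$ equal parties and
$\alpha=\frac13$, it is about $1.5$ times the loss of a single party, instead
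of $n/3$ times. With slashing, we find it exactly for sufficiently many equal
parties.
\end{abstract}

\section{Introduction}

Two things discourage a participant in a Proof-of-Stake (PoS) ledger from
taking a bribe to sign conflicting blocks. The first is the market. If parties
with aggregate power $\alpha$ misbehave, safety fails and the token's price
falls from $\xmax$ to $\xmin$. The $V$ tokens that the parties hold as stake
and rewards then lose $Vx$ in value, where $x=\xmax-\xmin$. The second is a
counterincentive, such as slashing, under which an offender forfeits its share
of $G$ deposited tokens.

Karakostas, Kiayias, and Zacharias~\cite{KKZ} analyzed both under \emph{guided}
bribing, where a party is paid for the infraction whatever its outcome. Their
main results are of two kinds. On the negative side, the profile in which
everybody is bribed can be an equilibrium~\cite[Theorems 1, 9]{KKZ}. On the
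positive side, a safe equilibrium exists if the budget is at most
$\alpha Vx$~\cite[Lemma 1, Theorem 2]{KKZ} or, under slashing, at most
$\alpha G\xmax$~\cite[Lemma 2, Theorem 10]{KKZ}.

While both kinds of equilibria exist, the adversary can only hope that the
parties coordinate on the bad one. It is therefore natural to ask for the
budget that removes all safe equilibria. The answer depends on what the parties
know. In~\cite{KKZ} each of them knows every bribe, but an adversary who pays
off-chain has no reason to publish its offers.

\subsection*{Analysis Outline and Contributions}

We say that a budget \emph{forces} the attack if it suffices to bring the
probability of an attack arbitrarily close to $1$ in all equilibria, pure or
mixed. The budget caps the sum of all offers, accepted or not, for every
outcome of the adversary's coins. Throughout, the parties choose simultaneously
between the protocol and the infraction, and their holdings are proportional to
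their powers $\mu_i$ (Sections~\ref{sec:prelim} and~\ref{sec:model}).

First, we keep the public offers of~\cite{KKZ} (Section~\ref{sec:public}). Let
$\bar\alpha\ge\alpha$ be the least power of a coalition that can attack. A safe
equilibrium, which even resists coalitions, exists for all budgets up to
$\bar\alpha(G\xmax+Vx)$, and this is tight.

Next, we turn to secret offers, which give our main results. Here we assume
that all $\mu_i<\alpha$ and that a party who is offered nothing stays honest.
The latter is automatic if $G\xmin>0$, and otherwise only excludes a weakly
dominated action. Without counterincentives, the threshold is $\Lambda Vx$,
where $\Lambda$ is the value of an explicit linear program
(Section~\ref{sec:guided}). It satisfies $\Lambda\le H/(1-\alpha)$, where
$H=\sum_i\mu_i^2$ is the Herfindahl index. For $n$ equal parties, the attack is
thus not just \emph{an} equilibrium, as in~\cite[Theorem 1]{KKZ}, but the
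\emph{only} one, at a budget $\Theta(n)$ times smaller than $\alpha Vx$.

Finally, we add slashing (Section~\ref{sec:acc}). The secret threshold tends to
$\alpha G\xmax$ as $H\to0$, and we determine it exactly for sufficiently many
equal parties. In that case, the market's reaction adds roughly the holdings of
\emph{one} party to the cost of the attack, however far the price falls.
Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering\small\def\arraystretch{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Setting} & \textbf{Safe by~\cite{KKZ}} & \textbf{Public threshold}
 & \textbf{Secret threshold}\\ \hline
$G=0$ & $\alpha Vx$ & $\bar\alpha Vx$ & $\Lambda Vx$\\ \hline
$G=0$, equal powers & $\alpha Vx$ & $tVx/n$ & $Vx/(n-t+1)$\\ \hline
$G>0$ & $\alpha G\xmax$ & $\bar\alpha(G\xmax+Vx)$
 & $\alpha G\xmax+O(H(V+G)\xmax)$\\ \hline
$G>0$, equal, large $n$ & $\alpha G\xmax$ & $t(G\xmax+Vx)/n$
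 & $(tG\xmax+Vx+\lceil\frac VG\rceil G\xmin)/n$\\ \hline
\end{tabular}
\caption{Budget thresholds, under the assumptions above. Here
$t=\lceil\alpha n\rceil$, and the constant in $O(\cdot)$ depends only on
$\alpha$.}
\label{tab}
\end{table}

\section{Related work}

\subsubsection*{Bribing}

Bonneau~\cite{Bon} described bribing attacks on Bitcoin, and So\'oki-T\'oth et
al.~\cite{Soo} implemented bribing contracts for Ethereum. The closest work to
ours is~\cite{KKZ}, whose game we adopt.

The idea that a voter who is unlikely to be pivotal is cheap to buy is not
ours. Al-Najjar and Smorodinsky~\cite{AS} showed that few players can be
influential in the presence of noise. Dal B\'o~\cite{Dal} captures a committee
with bribes that depend on being pivotal. Almost nothing is paid in
equilibrium, but the briber must be able to cover the whole loss of a minimal
winning coalition. Louis-Sidois and Musolff~\cite{LM} find the cheapest bribes
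that win a vote in all equilibria, by bribing more voters than needed. Their
uncertainty comes from the voters' private preferences, whereas ours is created
by the adversary. Newman~\cite{New} gives a sequential attack on Proof-of-Work,
with payments that depend on the state of the fork and a unique subgame perfect
equilibrium. He bounds its cost from above, and notes that a miner's loss from
joining is quadratic in its power. We use one-shot offers that ignore the
outcome, allow slashing, and prove matching lower bounds.

\subsubsection*{Accountability and Slashing}

Deb, Raynor, and Kannan~\cite{DRK} put the cost of corruption at $0$ when only
the market reacts, and at one third of the stake under slashing. Their payoff
tables treat the attack's outcome as fixed, so no party is pivotal. For guided
bribes, we show that these two figures are the limits of the secret thresholds
as power disperses, but not of the public ones. More recently, Chung and
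Liu-Zhang~\cite{CL} studied how to coordinate an equivocation without risk, and
Mouallem et al.~\cite{MBEJ} redistributed slashed funds to protect alerting
protocols. As in~\cite{KKZ}, our penalties are always enforced and are not
redistributed.

\subsubsection*{Information Design}

Our schemes are global games~\cite{CvD}, in which an action spreads from rare
types to all others~\cite{Rub}. Frankel, Morris, and Pauzner~\cite{FMP}
connected this effect to potential maximization. Halac, Lipnowski, and
Rappoport~\cite{HLR} used private offers and uncertainty about rank to obtain
unique equilibria, and Morris, Oyama, and Takahashi~\cite{MOT} developed the
general theory. These results require actions to be strategic complements. This
fails in the bribing game, since one more offender can make a party pivotal and
thereby deter it. We therefore borrow the ideas but prove what we need
directly. Our exact lower bounds use Ui's method~\cite{Ui} of maximizing an
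expected potential~\cite{MS}.

\section{Framework and Preliminaries}\label{sec:prelim}

Each party $i\in[n]$ has power $\mu_i>0$, with $\sum_i\mu_i=1$. We write
$\mu(A)=\sum_{i\in A}\mu_i$ and $H=\sum_i\mu_i^2$. The security threshold is
$\alpha\in(0,1)$. Let $\chi(A)=1$ if $\mu(A)\ge\alpha$ and $\chi(A)=0$
otherwise, and let $\bar\alpha=\min\{\mu(A):\chi(A)=1\}$. For equal powers, an
attack needs $t=\lceil\alpha n\rceil$ parties.

\subsection{Rewards and Utilities}

Before the execution, each party chooses either to be \emph{honest} or to
\emph{offend}, that is, to perform the infraction and otherwise follow the
protocol. These are the strategies $\Pi$ and $S_{\mathsf{IP}}$ of~\cite{KKZ}.
Both yield the same ledger rewards, and we do not consider other strategies,
such as abstaining. We ignore events of negligible probability and use exact
equilibria.

Let $V>0$ be the total stake plus the total block rewards ($\mathcal S+N\cdot R$
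in~\cite{KKZ}), and let $G\ge0$ be the total compliance payout, that is, the
deposits or dilution rewards. Party $i$ has a share $\mu_i$ of each. Let
$\xmax>\xmin\ge0$ and $x=\xmax-\xmin$. If $A$ is the set of offenders, the
exchange rate is $X(A)=\xmax-x\chi(A)$. Given a bribe $\beta_i\ge0$, the utility
of $i$ is
\[
U_i(A)=\mu_iV X(A)+
\begin{cases}\beta_i,& i\in A,\\ \mu_iG X(A),& i\notin A.\end{cases}
\]
This is the Reward utility of~\cite{KKZ} if $G=0$, and the Accountable Reward
utility if $G>0$. For $i\notin A$, the gain from offending is
$U_i(A\cup\{i\})-U_i(A)=\beta_i-\mu_ic_i(A)$, where
\begin{equation}\label{eq:cost}
c_i(A)=\begin{cases}
G\xmax,&\text{if }\mu(A)+\mu_i<\alpha,\\
G\xmax+Vx,&\text{if }\mu(A)<\alpha\le\mu(A)+\mu_i
 \quad\text{($i$ is \emph{pivotal})},\\
G\xmin,&\text{if }\mu(A)\ge\alpha.
\end{cases}
\end{equation}

\subsection{Potentials}

A function $\Phi$ of the offenders and the bribes is a \emph{potential} if, for
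some constants $\omega_i>0$ and all $i\notin A$, we have
$\beta_i-\mu_ic_i(A)=\omega_i\big(\Phi(A\cup\{i\})-\Phi(A)\big)$. We use two
potentials. If $G=0$, we take $\omega_i=\mu_iVx$ and
\begin{equation}\label{eq:pot0}
\Phi(A)=\sum_{i\in A}\frac{\beta_i}{\mu_iVx}-\chi(A).
\end{equation}
If $G>0$ and the powers are equal, we take $\omega_i=1$ and
\begin{equation}\label{eq:pot1}
\Phi(A)=\sum_{i\in A}\Big(\beta_i-\frac{G\xmax}{n}\Big)
+\frac{Gx}{n}\,(|A|-t)^+-\frac{Vx}{n}\,\chi(A),
\end{equation}
where $y^+=\max\{y,0\}$. Both are immediate from Eq.~\eqref{eq:cost}.

\section{Formal Model of Secret Bribing}\label{sec:model}

The adversary commits to a distribution over private messages, each of which
contains an offer. The distribution is common knowledge, but a party sees only
its own message.

\begin{definition}
A \emph{scheme} consists of the following:
\begin{itemize}
\item for each party $i$, a $\sigma$-finite measure space $(T_i,\nu_i)$ of
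messages and a measurable offer function $\beta_i:T_i\to[0,\infty)$;
\item a distribution on $\prod_iT_i$ that has a density with respect to
$\bigotimes_i\nu_i$.
\end{itemize}
It has \emph{budget} $\B$ if $\sum_i\beta_i(\tau_i)\le\B$ with probability $1$.
It is \emph{public} if each $T_i$ is a single point.
\end{definition}

Every discrete distribution meets the density condition. Public schemes are
exactly the bribe allocations of~\cite{KKZ}. A strategy of $i$ is a measurable
map $\sigma_i:T_i\to[0,1]$, which gives the probability of offending. A profile
is an \emph{equilibrium} if no party can raise its expected utility by changing
its strategy. We identify strategies that agree almost surely.

\medskip\noindent\emph{Unbribed parties.}
We consider equilibria in which a party that is offered $0$ is honest. By
Eq.~\eqref{eq:cost}, this is always a best response, and it is the only one if
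$G\xmin>0$. Our lower bounds therefore hold with or without this convention.

\begin{definition}
A budget $\B$ \emph{forces the attack} if, for every $\delta>0$, there is a
scheme with budget $\B$ in all of whose equilibria
$\Pr[\chi(A)=1]\ge1-\delta$. We denote the infimum of such budgets by $\Bsec$,
and by $\Bpub$ if only public schemes are allowed.
\end{definition}

\section{Guided Bribing with Public Offers}\label{sec:public}

Theorem~\ref{thm:public} merges the two constructions of safe equilibria
in~\cite{KKZ}. Parties whose bribe exceeds their deposit offend until none of
the remaining ones can join without causing the attack. Each of those would
then lose its deposit and also suffer the price drop, so the two deterrents add
up. All proofs are in Appendix~\ref{app}.

\begin{theorem}\label{thm:public}
For all powers and all $G\ge0$, the following hold:
\begin{enumerate}
\item Every public scheme with budget $\bar\alpha(G\xmax+Vx)$ has a pure
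equilibrium without an attack. Moreover, no set of parties can switch their
actions in it so that all of them gain.
\item $\Bpub=\bar\alpha(G\xmax+Vx)$.
\end{enumerate}
\end{theorem}

\section{Guided Bribing with Secret Offers}\label{sec:guided}

The equilibrium of Theorem~\ref{thm:public} relies on some parties knowing that
they are pivotal. We now show how the adversary can deny them this knowledge.

\subsection{Labelled Offers}\label{sec:labelled}

Fix a bribe vector $\beta$, and let $M=\{i:\beta_i>0\}$. Its \emph{core} is
$C=\{i:\beta_i>\mu_iG\xmax\}$. We call $\beta$ \emph{admissible} if
$\mu(C)\ge\alpha$ and $\beta_i>\mu_iG\xmin$ for all $i\in M$.

In a \emph{labelled scheme}, party $i$ receives either no offer, or the offer
$\beta_i$ together with a \emph{label} $y_i>0$ that has no effect on payoffs.
The parameters are $\delta,\zeta,\varepsilon\in(0,1)$, $z\ge1$, and a noise
density $\varphi$ on $(0,\infty)$. The adversary secretly picks one of three
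modes:
\begin{itemize}
\item \emph{main}, with probability $1-\delta$: it draws $\theta>0$ with density
$\psi(\theta)=\varepsilon e^{-\varepsilon\theta}$, and each $i\in M$ gets the
label $\theta+\eta_i$, where the $\eta_i$ are independent with density
$\varphi$;
\item \emph{solo}, with probability $\delta(1-\zeta)$: only one uniformly chosen
member of $C$ gets an offer, with a uniform label in $(0,z)$;
\item \emph{group}, with probability $\delta\zeta$: each $i\in M$ gets an
independent uniform label in $(0,z)$.
\end{itemize}

The two rare modes make parties with low labels accept. Acceptance then spreads
to all higher labels, because a party does not know how its label ranks among
the others. Lemma~\ref{lem:force} gives two conditions under which this
happens. In the second, a \emph{random prefix} of a set $S$ consists of the
first $j$ elements in a uniformly random order of $S$, where $j$ is independent
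and uniform in $\{0,\dots,|S|\}$.

\begin{lemma}\label{lem:force}
Assume that all $\mu_i<\alpha$, that $\beta$ is admissible, and that one of the
following holds:
\begin{enumerate}
\item the game has a potential, and $M$ is its only maximizer among the subsets
of $M$;
\item for all $i\in M$ and $S\subseteq M\setminus\{i\}$, a random prefix $T$ of
$S$ satisfies $\beta_i>\mu_i\,E\big[c_i(M\setminus(T\cup\{i\}))\big]$.
\end{enumerate}
Then, for every $\delta\in(0,1)$, there is a labelled scheme for $\beta$ whose
only equilibrium is that all offers are accepted. In particular,
$\Bsec\le\sum_i\beta_i$.
\end{lemma}

\subsection{The Threshold without Counterincentives}

Call a set $S$ \emph{blocking} if $\mu(S)>1-\alpha$, so that there is no attack
while $S$ is honest. Define
\[
\Lambda=\min\Big\{\sum_i\mu_ib_i\;:\;b\in[0,\infty)^n,\ \
\sum_{i\in S}b_i\ge1\text{ for every blocking set }S\Big\}.
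\]
Here $b_i$ is the fraction of $i$'s loss that its bribe covers. With public
offers, the adversary must cover the whole loss of every member of an attacking
coalition. With secret offers, it is necessary and sufficient that these
fractions add up to $1$ over each blocking set.

\begin{theorem}\label{thm:noslash}
Assume the following:
\begin{itemize}
\item there are no counterincentives, i.e., $G=0$;
\item $\mu_i<\alpha$ for every party $i$.
\end{itemize}
Then, the following hold:
\begin{enumerate}
\item $\Bsec=\Lambda Vx$.
\item Every scheme with budget $\B$ has an equilibrium in which the attack has
probability at most $\B/(\Lambda Vx)$.
\item $\Lambda\le H/(1-\alpha)$. For equal powers, $\Lambda=1/(n-t+1)$.
\end{enumerate}
\end{theorem}

\noindent\emph{Remark.} For equal powers, the threshold is the same even if
unbribed parties may offend (Appendix~\ref{app:noslash}).

\subsection{Price of Stability}

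Welfare is the sum of the expected utilities. The Price of Stability
$\mathsf{PSt}$ is the highest welfare of any profile, divided by the highest
welfare of an equilibrium. For $G=0$ and public offers with budget $\alpha Vx$,
it is at most $1+\alpha x/\xmax$~\cite[Theorem 3]{KKZ}. No such constant bound
holds for secret offers.

\begin{corollary}\label{cor:pst}
Under the assumptions of Theorem~\ref{thm:noslash}, for every $\eta\in(0,1)$
there is a scheme with budget $(\Lambda+\eta)Vx$ and
$\mathsf{PSt}\ge\xmax/\big(\xmin+(\Lambda+2\eta)x\big)$. For equal powers and
$\xmin=0$, this bound tends to $n-t+1$ as $\eta\to0$.
\end{corollary}

\section{Accountable Rewards Under Secret Offers}\label{sec:acc}

\subsection{Arbitrary Powers}

An offender loses its deposit whether or not it is pivotal, so the guarantee
of~\cite[Theorem 10]{KKZ} survives secrecy. Theorem~\ref{thm:general} shows that
little else does. The adversary bribes slightly more power than it needs. A
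party may then be pivotal, but it may also be superfluous, in which case its
deposit is devalued anyway. With enough surplus, the second possibility
outweighs the first. The proof does not need a potential.

\begin{theorem}\label{thm:general}
Assume the following:
\begin{itemize}
\item $G\ge0$, and $\mu_i<\alpha$ for every party $i$;
\item for some $m,s>0$, the parties with $\mu_i\le m$ have aggregate power
$\alpha+s$.
\end{itemize}
Then, the following hold:
\begin{enumerate}
\item $\bar\alpha G\xmax\le\Bsec\le\alpha G\xmax+\dfrac{4m}{s}(V+G)\xmax$.
\item If $Gs\ge(3G+2V)m$, then $\Bsec\le\alpha G\xmax+(4G+2V)\,m\,\xmax$.
\item $\Bsec\le\alpha G\xmax+\dfrac{16H}{(1-\alpha)^2}(V+G)\xmax$.
\end{enumerate}
\end{theorem}

\subsubsection*{Bribing Budget Evaluation}

Let $\alpha=\frac13$, $V=G$, and $\xmin=0$, and suppose that no party has more
than $0.1\%$ of the power. With public offers, the adversary needs at least
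twice the bound $\frac13G\xmax$ of~\cite{KKZ}. With secret offers, the threshold
exceeds that bound by at most $1.8\%$. Without slashing and with $1000$ equal
parties, secrecy lowers the threshold from $0.334\,Vx$ to $Vx/667$.

\subsection{Equal Powers}

For equal powers, we can identify the optimal bribes. The adversary covers the
deposits of $t$ parties at the high price. It recruits $\lceil V/G\rceil$
further parties, covers their deposits at the low price, and divides one party's
loss $Vx/n$ among them.

\begin{theorem}\label{thm:equal}
Assume that $G>0$ and that all powers are $1/n$. There is an $n_0$, which
depends only on $\alpha$, $V/G$, and $\xmin/\xmax$, such that for all
$n\ge n_0$:
\[
\Bsec=\frac1n\Big(tG\xmax+Vx+\Big\lceil\frac VG\Big\rceil G\xmin\Big).
\]
\end{theorem}

If $V/G$ is an integer, this equals $(tG+V)\xmax/n$, the value of $t$ deposits
and of one party's stake and rewards. The depth of the price drop then affects
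only $n_0$.

\subsection{A Finite Scheme}

Labelled schemes use real-valued messages and rely on a long chain of
reasoning. Our last result avoids both, at the cost of a larger error term. The
adversary overpays a random number of parties, which makes the total power of
the offenders hard to predict.

\begin{theorem}\label{thm:finite}
Assume the following:
\begin{itemize}
\item $G\ge0$ and $m=\max_i\mu_i$;
\item $K\ge1$ is an integer with $\alpha+(2K+1)m\le1$, and
$\pi=1/\sum_{j=0}^K(1+G/V)^j$.
\end{itemize}
Then, there is a lottery over $K+1$ bribe vectors, with each party learning only
its own offer, that has budget
\[
(\alpha+m)(G\xmax+\pi Vx)+2Km(G\xmax+Vx)
\]
and a unique equilibrium. In this equilibrium the attack has probability $1$.
\end{theorem}

Fix the other parameters and let $m\to0$. If $G>0$, the choice
$K=\lceil\ln(1/m)/\ln(1+G/V)\rceil$ gives the budget
$\alpha G\xmax+O(m\log(1/m))$. If $G=0$, the choice $K=\lceil m^{-1/2}\rceil$
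gives $O(\sqrt m)$.

\section{Conclusion}

We compared the budgets that force a safety attack under public and secret
guided bribes. Under public offers, the market's reaction and the deposits both
count in full. Under secret offers, the deposits still do, while the
contribution of the market vanishes as power disperses.

Several questions remain. First, with slashing and unequal powers, we know the
secret threshold only up to the error term of Theorem~\ref{thm:general}. Second,
our parties choose once, without communicating or observing early infractions.
It would be useful to know whether a protocol that rewards the disclosure of
offers can restore the public threshold. Finally, we have not considered
attacks on liveness, where the infraction also changes the ledger rewards.

\appendix
\section{Proofs}\label{app}

\subsection{Public Offers}

\begin{proof}[Proof of Theorem~\ref{thm:public}]
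\emph{(1).} Let $P=\{i:\beta_i>\mu_i(G\xmax+Vx)\}$ and
$C=\{i:\beta_i>\mu_iG\xmax\}$. If $\mu(P)\ge\alpha$, then $\mu(P)\ge\bar\alpha$
and the budget is exceeded. Hence $\mu(P)<\alpha$. Let $A$ be maximal under
inclusion subject to $P\subseteq A\subseteq C$ and $\mu(A)<\alpha$, and let
exactly the parties in $A$ offend.

Suppose that the set of offenders changes to $A'\ne A$ and that every party who
switches gains. A party $i\in A$ already has its highest possible utility,
$\mu_iV\xmax+\beta_i$, so it does not switch. Thus $A'\supsetneq A$. Take
$i\in A'\setminus A$, whose utility was $\mu_i(V+G)\xmax$. If $\chi(A')=1$, it
now gets $\mu_iV\xmin+\beta_i$, which is no larger, since $i\notin P$. If
$\chi(A')=0$, the maximality of $A$ gives $i\notin C$, so its new utility
$\mu_iV\xmax+\beta_i$ is again no larger. This is a contradiction.

\emph{(2).} Part (1) gives the lower bound. With any larger budget, the
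adversary can offer more than $\mu_i(G\xmax+Vx)$ to each member $i$ of a set of
power $\bar\alpha$. By Eq.~\eqref{eq:cost}, offending is then strictly dominant
for all of them.
\end{proof}

\subsection{Labelled Offers}

\begin{proof}[Proof of Lemma~\ref{lem:force}]
A labelled scheme has budget $\sum_i\beta_i$. It has a density if each $\nu_i$
is the Lebesgue measure on labels plus an atom for ``no offer''. Let
$\Gamma=\max_i\beta_i+G\xmax+Vx$, which bounds the absolute value of every gain
from offending. Let $\lambda>0$ be the least of the numbers
$\beta_i-\mu_iG\xmax$ for $i\in C$ and $\beta_i-\mu_iG\xmin$ for $i\in M$. We set
$\zeta=\lambda/(5n\Gamma)\le\frac15$ and require
$\varepsilon\le\delta\zeta^2/z$. The choice of $z$ and $\varphi$ is made below.

Given a profile, let $r_i(y)$ be the probability that $i\in M$ refuses an offer
with label $y$. Let $g_i(y)$ be the density of $i$'s label at $y$, multiplied by
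its conditional expected gain from offending. The expected utility of $i$ is
$-\int r_ig_i$ plus a term that does not depend on $r_i$. Hence the profile is
an equilibrium if and only if, for all $i\in M$ and almost all $y$:
\begin{equation}\label{eq:br}
g_i(y)>0\Rightarrow r_i(y)=0,\qquad g_i(y)<0\Rightarrow r_i(y)=1.
\end{equation}

\medskip\noindent\underline{Low labels.}
Let $y<z$. In the main mode, a label has density at most $\varepsilon$. For
$i\in C$, the gain in the solo mode is at least $\lambda$, because nobody else
offends and $\mu_i<\alpha$. So, however the others respond to their offers,
\[
g_i(y)\ge\frac{\delta(1-\zeta)\lambda}{nz}
-\Gamma\Big(\frac{\delta\zeta}{z}+\varepsilon\Big)
\ge\frac\delta z\Big(\frac{\lambda}{2n}-2\Gamma\zeta\Big)>0.
\]
Now suppose that the core accepts all labels below $z$. In the group mode, it
then carries out the attack on its own, so a party $i\in M\setminus C$ gains at
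least $\lambda$. Therefore
\[
g_i(y)\ge\frac{\delta\zeta\lambda}{z}-\Gamma\varepsilon
\ge\frac{\delta\zeta}{z}(\lambda-\Gamma\zeta)>0.
\]
Consequently, in every equilibrium all $r_i$ vanish almost everywhere on
$(0,z)$.

\medskip\noindent\underline{High labels.}
For $q\in[0,1]^M$, let $F_i(q)$ be the expected gain of $i$ when each
$j\in M\setminus\{i\}$ refuses independently with probability $q_j$. It is
affine in each coordinate, and $|F_i|\le\Gamma$. In the main mode and given
$\theta$, the parties refuse independently, with probabilities
$\rho_j(\theta)=\int_\theta^\infty\varphi(y-\theta)r_j(y)\,dy$. Labels $y>z$
occur only in this mode. For them, $g_i(y)=(1-\delta)\gamma_i(y)$, where
\[
\gamma_i(y)=\int_0^y\varphi(y-\theta)f_i(\theta)\,d\theta,\qquad
f_i(\theta)=\psi(\theta)F_i(\rho(\theta)).
\]
The function $\gamma_i$ is continuous, being the convolution of an integrable
function with a bounded one.

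Either condition of the lemma implies $F_i(0)>0$: compare $M$ with
$M\setminus\{i\}$ in the first, and take $S=\emptyset$ in the second. Together
with the bounds for low labels, this shows that accepting all offers is an
equilibrium. In it, the attack occurs whenever the mode is main. It remains to
prove uniqueness, so fix any equilibrium.

\medskip\noindent\underline{Condition 1.}
Let $z=1$ and let $\varphi$ be uniform on $(0,1)$. Then
$\rho_i(\theta)=\int_\theta^{\theta+1}r_i$ is Lipschitz, $\rho_i(0)=0$, and
$\rho_i'(\theta)=r_i(\theta+1)-r_i(\theta)$ almost everywhere. For $y>1$ we have
$\gamma_i'(y)=f_i(y)-f_i(y-1)$, which is integrable, and $\gamma_i(y)\to0$ as
$y\to\infty$.

By Eq.~\eqref{eq:br}, $r_i\gamma_i'$ is the derivative of $\min\{\gamma_i,0\}$
almost everywhere on $(1,\infty)$. This includes the set where $\gamma_i=0$,
since the derivative of a Lipschitz function vanishes almost everywhere on its
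zero set. As $r_i=0$ on $(0,1)$, we get
\begin{equation}\label{eq:shift}
\int_0^\infty f_i\rho_i'\,d\theta
=\int_1^\infty r_i(y)\big(f_i(y-1)-f_i(y)\big)\,dy
=-\int_1^\infty r_i\gamma_i'\,dy=\min\{\gamma_i(1),0\}\le0.
\end{equation}

Let $W(\theta)=\Phi(M)-E[\Phi(A)\mid\theta]$, where $A\subseteq M$ is the set of
offenders in the main mode. This is a polynomial in $\rho(\theta)$, so it is
bounded and Lipschitz. Also $W\ge0$ and $W(0)=0$. By the definition of a
potential, the partial derivative of the polynomial in $\rho_i$ is
$F_i(\rho)/\omega_i$. Integrating by parts, with $\psi'=-\varepsilon\psi$, and
using Eq.~\eqref{eq:shift}:
\[
\varepsilon\int_0^\infty\psi W\,d\theta=\int_0^\infty\psi W'\,d\theta
=\sum_{i\in M}\frac1{\omega_i}\int_0^\infty f_i\rho_i'\,d\theta\le0.
\]
Hence $W$ is identically $0$. Since $M$ is the only maximizer, every $\rho_i$ is
identically $0$, so every $r_i$ vanishes almost everywhere.

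\medskip\noindent\underline{Condition 2.}
Let $\varphi(v)=e^{-v}$ and $I_i(q)=\int_0^1F_i(wq)\,dw$. Suppose that $w$ is
uniform in $(0,1)$ and that each element of $S$ is selected independently with
probability $w$. A given subset of size $j$ is then selected with probability
\[
\int_0^1w^j(1-w)^{|S|-j}\,dw=\frac{1}{(|S|+1)\binom{|S|}{j}},
\]
which is the law of a random prefix. Thus Condition 2 says that $I_i>0$ at all
vertices of $[0,1]^M$. As $I_i$ is affine in each coordinate, there is a
$\lambda'>0$ with $I_i\ge\lambda'$ on the whole cube, for all $i\in M$. Choose
$z$ large, and then $\varepsilon$ small, so that also
$\Gamma\big(e^{-z}+\frac{\varepsilon}{1-\varepsilon}\big)<\lambda'$.

Let $y^*\ge z$ be the supremum of the $y$ such that all $r_j$ vanish almost
everywhere on $(0,y)$. Suppose that $y^*<\infty$, and let $q=\rho(y^*)$. Since
the noise is exponential, $\rho(y^*-v)=e^{-v}q$ for $0\le v\le y^*$. Therefore
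\begin{align*}
\frac{\gamma_i(y^*)}{\psi(y^*)}
&=\int_0^{y^*}e^{-(1-\varepsilon)v}F_i(e^{-v}q)\,dv\\
&\ge\int_0^\infty e^{-v}F_i(e^{-v}q)\,dv
-\Gamma\Big(e^{-z}+\frac{\varepsilon}{1-\varepsilon}\Big)>I_i(q)-\lambda'\ge0.
\end{align*}
By continuity, all $\gamma_i$ are positive on an interval to the right of $y^*$.
By Eq.~\eqref{eq:br}, all $r_i$ vanish almost everywhere on that interval, which
contradicts the definition of $y^*$.
\end{proof}

\subsection{The Threshold without Counterincentives}\label{app:noslash}

The lower bounds use the following standard fact (cf.~\cite{MW,Ui}).

\begin{lemma}\label{lem:max}
Assume that the game has one of the potentials~\eqref{eq:pot0}
and~\eqref{eq:pot1}, and fix a scheme with a finite budget. Among the profiles
in which unbribed parties are honest, some profile maximizes $E[\Phi(A)]$, and
it is an equilibrium.
\end{lemma}

\begin{proof}
Passing to equivalent measures, we may assume that each $\nu_i$ is a probability
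measure. Let $\nu=\bigotimes_i\nu_i$. The allowed strategies of $i$ form the
weak$^*$ compact set
$\{\sigma_i\in L^\infty(\nu_i):0\le\sigma_i\le\mathbf 1[\beta_i>0]\}$. The
expected potential is a finite sum of terms
$\int h(\tau)\prod_{i\in S}\sigma_i(\tau_i)\,d\nu$ with $h\in L^1(\nu)$. Such a
term is jointly weak$^*$ continuous if $h$ is a linear combination of indicators
of measurable boxes. These functions are dense in $L^1(\nu)$, and approximating
$h$ approximates the term uniformly in $\sigma$. So the expected potential is
continuous and attains its maximum.

A deviation of $i$ changes its expected utility by $\omega_i$ times the change
in expected potential. Hence no allowed deviation from the maximizer is
profitable. Offending without a bribe never helps either, because $c_i\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noslash}]
\emph{(2).} Take the equilibrium of Lemma~\ref{lem:max} for the
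potential~\eqref{eq:pot0}. Let $p$ be its attack probability, and let
$b_i=E[\beta_i]/(\mu_iVx)$. If all members of a blocking set $S$ switch to being
always honest, the attack never occurs. The expected potential then changes by
at least $p-\sum_{i\in S}b_i$. By maximality, $\sum_{i\in S}b_i\ge p$. So either
$p=0$ or $b/p$ is feasible for the linear program. In both cases,
$p\Lambda\le\sum_i\mu_ib_i\le\B/(Vx)$. Note that $\Lambda>0$, because $[n]$ is
blocking.

\emph{(1).} Part (2) gives $\Bsec\ge\Lambda Vx$. Conversely, let $b$ be an
optimal solution, let $\eta>0$, and set $\beta_i=\mu_iVx(b_i+\eta)$. This vector
is admissible with $M=C=[n]$, and its sum is $(\Lambda+\eta)Vx$. For every
nonempty $S$:
\[
\Phi(M)-\Phi(M\setminus S)
=\sum_{i\in S}(b_i+\eta)-\mathbf 1[S\text{ is blocking}]>0.
\]
So Condition 1 of Lemma~\ref{lem:force} holds, and we let $\eta\to0$.

\emph{(3).} The vector $b_i=\mu_i/(1-\alpha)$ is feasible and has value
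$H/(1-\alpha)$. For equal powers, $S$ is blocking exactly when $|S|\ge n-t+1$.
Averaging the constraints over all sets of size $n-t+1$ gives
$\frac1n\sum_ib_i\ge1/(n-t+1)$, and the constant vector attains this bound.
\end{proof}

\begin{proof}[Proof of the remark after Theorem~\ref{thm:noslash}]
Only the upper bound needs an argument. Since $1/n<\alpha$, we have $t\ge2$, so
the budget exceeds $Vx/n$. Modify the scheme as follows. With a small positive
probability, a uniformly chosen party receives a special message that offers it
the whole budget, and the others receive no offer. Accepting this offer is
strictly dominant. Otherwise, the labelled scheme is run.

Fix an equilibrium in which unbribed parties may offend. Let $A_0$ be the random
set of offenders obtained when every party acts as it does without an offer.
Suppose that $A_0=S$ has positive probability for some $S$ with
$|S|\in\{t-1,t\}$. Choose $j$ with $|S\cup\{j\}|=t$, and choose
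$i\in S\setminus\{j\}$. With positive probability, $j$ gets the special message
and the offenders are exactly $S\cup\{j\}$. Then $i$ is unpaid and pivotal. An
unpaid party never gains by offending, so $i$ would do strictly better by being
honest whenever it has no offer. This is a contradiction.

Hence $|A_0|\notin\{t-1,t\}$ almost surely, and the recipient in the solo mode
is never pivotal. Its gain is still at least $\lambda$. In the main and group
modes, every party has an offer. So the proof of Lemma~\ref{lem:force} again
shows that all offers are accepted.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pst}]
Use the scheme from the proof of Theorem~\ref{thm:noslash}(1), with
$\delta=\eta$. Its only equilibrium has welfare at most
$V(\xmin+\eta x)+(\Lambda+\eta)Vx$. The all-honest profile has welfare $V\xmax$.
\end{proof}

\subsection{Accountable Rewards}

\subsubsection{Arbitrary Powers}

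We first show that a random prefix is unlikely to end just below a given level.

\begin{lemma}\label{lem:window}
Assume that $\mu_j\le m$ for all $j\in S$, and that $u\ge3m$. Then a random
prefix $T$ of $S$ satisfies
\[
\Pr[u-m<\mu(T)\le u]\le\frac{2m}{u-m}\,\Pr[\mu(T)\le u].
\]
\end{lemma}

\begin{proof}
In a uniformly random order of $S$, let $\ell$ be the length of the longest
prefix of power at most $u$, and let $Z$ be its power. Condition on the set of
its elements. Their order is still uniform, and exactly $\ell+1$ prefixes have
power at most $u$. It suffices to show that the expected number of prefixes with
power in $(u-m,u]$ is at most $2m\ell/(u-m)$.

If $Z\le u-m$, there are none. So let $Z>u-m\ge2m$. Let $Y_j$ be the power of
the last $j$ of the $\ell$ elements, and let $J=\min\{j:Y_j\ge m\}$. The prefix
of length $\ell-j$ has power $Z-Y_j$, which exceeds $u-m$ only if $j<J$. So the
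number in question is at most $J$. Moreover $Y_J<2m<Z$, which gives
$J\le\ell-1$.

The average power of the remaining elements, $(Z-Y_j)/(\ell-j)$, is a martingale
for $0\le j\le\ell-1$. By optional stopping and Jensen's inequality,
\[
\frac Z\ell=E\Big[\frac{Z-Y_J}{\ell-J}\Big]\ge\frac{Z-2m}{\ell-E[J]}.
\]
Therefore $E[J]\le2m\ell/Z\le2m\ell/(u-m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For the lower bound, we use the profile of~\cite[Theorem 10]{KKZ}: party $i$
offends exactly when $\beta_i>\mu_iG\xmax$. This depends only on its own offer.
With budget $\bar\alpha G\xmax$, the offenders always have power below $\alpha$.
So $c_i=G\xmax$ for each offender and $c_i\ge G\xmax$ for every other party.
Hence the profile is an equilibrium without an attack.

For the upper bounds, let $M$ consist of parties with $\mu_i\le m$, and suppose
that $\mu(M)=\alpha+u$ with $u\ge3m$. Let $\pi=2m/(u-m)$. Fix $i\in M$ and a
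random prefix $T$ of a set $S\subseteq M\setminus\{i\}$. By Eq.~\eqref{eq:cost},
\[
c_i(M\setminus(T\cup\{i\}))=G\xmax-Gx\cdot\mathbf 1[\mu(T)\le u]
+(V+G)x\cdot\mathbf 1[u-\mu_i<\mu(T)\le u].
\]
By Lemma~\ref{lem:window}, the expectation of this is at most
\[
b=G\xmax+x\big((V+G)\pi-G\big)^+.
\]
For $\eta>0$, the vector with $\beta_i=\mu_i(b+\eta)$ on $M$ and $0$ elsewhere is
thus admissible and meets Condition 2 of Lemma~\ref{lem:force}. Hence
\begin{equation}\label{eq:ub}
\Bsec\le(\alpha+u)\,b.
\end{equation}

\noindent\underline{Case 1. $Gs\ge(3G+2V)m$.}
Here $G>0$. Adding parties one at a time, we obtain an $M$ with
$(3+2V/G)m\le u<(4+2V/G)m$. Then $\pi\le G/(V+G)$, so $b=G\xmax$, and
Eq.~\eqref{eq:ub} gives part (2). Since $s<1$, it also gives the upper bound in
part (1).

\smallskip\noindent\underline{Case 2. $Gs<(3G+2V)m$ and $s\ge3m$.}
Let $M$ contain all parties with $\mu_i\le m$, so that $u=s$. Then $(V+G)\pi>G$
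and $\pi\le3m/s$. Therefore
\[
\Bsec\le b=G\xmin+(V+G)\pi x\le(V+G)\pi\xmax\le\frac{3m}{s}(V+G)\xmax.
\]

\noindent\underline{Case 3. $s<3m$.}
By Theorem~\ref{thm:public},
$\Bsec\le\Bpub\le(V+G)\xmax\le\frac{3m}{s}(V+G)\xmax$.

\smallskip
This proves parts (1) and (2). For part (3), apply part (1) with
$m=2H/(1-\alpha)$. The parties with $\mu_i>m$ have aggregate power at most
$H/m=(1-\alpha)/2$, so $s\ge(1-\alpha)/2$.
\end{proof}

\subsubsection{Equal Powers}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
Write $a=G\xmax/n$, $d=G\xmin/n$, $L=Vx/n$, and $k=\lceil V/G\rceil$. The claimed
value is $\B^*=ta+kd+L$, and the potential~\eqref{eq:pot1} is
\[
\Phi(A)=\sum_{i\in A}(\beta_i-a)+(a-d)(|A|-t)^+-L\cdot\mathbf 1[|A|\ge t].
\]
Since $L/(a-d)=V/G$, we have $(k-1)(a-d)<L\le k(a-d)$. In particular,
$\B^*\le(t+k)a$. Define
\[
\xi=L-(k-1)(a-d)\in(0,a],\qquad q=\frac{\xi}{8ka}\in\Big(0,\frac18\Big].
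\]
The numbers $k$, $q$, and $\xi/L$ depend only on $V/G$ and $\xmin/\xmax$. So we
can choose $n_0$ such that, for all $n\ge n_0$:
\begin{equation}\label{eq:n0}
t\ge\max\{k,2\},\qquad n\ge t+k,\qquad
L\cdot\Pr[\mathrm{Bin}(t,q)<k]\le q\xi/4.
\end{equation}
Note that $t\ge2$ means $1/n<\alpha$.

\medskip\noindent\underline{Upper bound.}
Let $\eta>0$. Offer $a+\eta$ to $t$ parties, and $d+L/k+\eta$ to $k$ further
parties. This vector is admissible, and its sum is $\B^*+(t+k)\eta$. Let
$S\subseteq M$ be nonempty and contain $j$ of the $k$ further parties. Then
\[
\Phi(M)-\Phi(M\setminus S)=\eta|S|-j\Big(a-d-\frac Lk\Big)
+(a-d)\min\{|S|,k\}-L\cdot\mathbf 1[|S|>k].
\]
If $|S|\le k$, this is at least $\eta|S|$, because $j\le|S|$. If $|S|>k$, it
equals $\eta|S|+(k-j)(a-d-L/k)$, which is also at least $\eta|S|$. So Condition 1
of Lemma~\ref{lem:force} holds. Letting $\eta\to0$ gives $\Bsec\le\B^*$.

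\medskip\noindent\underline{Lower bound.}
Fix a scheme with budget $\B<\B^*$. We compare the equilibrium of
Lemma~\ref{lem:max} with the following profile. A party whose offer exceeds
$a+\xi/(4t)$ offends with probability $1-q$, and all others are honest.

Fix the realized offers. Let $Q=\{i:\beta_i>a+\xi/(4t)\}$ and
$Y=\sum_{i\in Q}(\beta_i-a)$. Let $\Psi$ be the expected potential of the
comparison profile, given these offers. Then
$\Psi\ge(1-q)Y-L\cdot\Pr[\text{attack}]$. If $|Q|<t$, there is no attack.
Otherwise $Y\ge\xi/4$. Since $|Q|a\le\B<(t+k)a$, an attack then requires that
fewer than $k$ members of $Q$ refuse. By Eq.~\eqref{eq:n0},
$L\cdot\Pr[\text{attack}]\le qY$. In both cases,
\begin{equation}\label{eq:psi}
\Psi\ge(1-2q)Y\ge0.
\end{equation}
Now consider any set $A$ of offenders.
\begin{itemize}
\item If $|A|=t+j$ with $j\ge k$, then
$\Phi(A)=\sum_{i\in A}\beta_i-ta-jd-L\le\B-\B^*\le\Psi-(\B^*-\B)$.
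\item If $|A|=t+j$ with $0\le j<k$, let $Z=\sum_{i\in A}(\beta_i-a)$. Then
$\Phi(A)\le Z-\xi$ and $Z\le\B-ta\le ka$. Since $|A|\le2t$, we also have
$Z\le Y+\xi/2$. By Eq.~\eqref{eq:psi},
\[
\Psi\ge(1-2q)\Big(Z-\frac\xi2\Big)\ge Z-\frac\xi2-2qka=Z-\frac{3\xi}4.
\]
Hence $\Phi(A)\le\Psi-\xi/4$.
\item If $|A|<t$, then $\Phi(A)\le\B\le\Psi+\B$.
\end{itemize}
Let $\Delta=\min\{\B^*-\B,\xi/4\}>0$, and let $p$ be the attack probability in
the equilibrium of Lemma~\ref{lem:max}. As that equilibrium maximizes the
expected potential,
\[
0\le E[\Phi(A)-\Psi]\le-p\Delta+(1-p)\B.
\]
Thus $p\le\B/(\B+\Delta)<1$. This bound does not depend on the scheme, so $\B$
does not force the attack.
\end{proof}

\subsubsection{A Finite Scheme}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Adding parties one at a time, choose disjoint sets $C,D_1,\dots,D_K$ with
$\alpha\le\mu(C)<\alpha+m$ and $m\le\mu(D_j)<2m$. This is possible because
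$\alpha+(2K+1)m\le1$. Draw $J\in\{0,\dots,K\}$ with
$\Pr[J=j]=\pi(1+G/V)^{K-j}$. Summing the geometric series gives, for every $j$,
\begin{equation}\label{eq:geo}
V\Pr[J=j]-G\Pr[J>j]=\pi V.
\end{equation}
Offer $\mu_i(G\xmax+\pi Vx+\eta)$ to each $i\in C$, and $\mu_i(G\xmax+Vx+\eta)$ to
each $i\in D_1\cup\dots\cup D_J$. For small $\eta>0$, the budget is respected.

Accepting an offer of the second kind is strictly dominant. The members of $C$
learn nothing about $J$, so their actions are independent of it. Fix $i\in C$
and the actions of the other members of $C$. Each increase of $J$ by one adds at
least $m\ge\mu_i$ to the power of the other offenders. Hence $i$ is pivotal for
at most one value $j$ of $J$. If there is such a value, then for $J>j$ the
attack succeeds without $i$. By Eqs.~\eqref{eq:cost} and~\eqref{eq:geo},
$E[c_i]\le G\xmax+\pi Vx$. If there is none, then $E[c_i]\le G\xmax$. So every
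member of $C$ strictly prefers to accept, and the attack always succeeds.
\end{proof}

\end{document}
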